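# An Inverse-Ackermann-time Updating Algorithm for Tabular TD(λ), and a Tight Trade-off between Time and Cancellation

Claude

*Autonomous unpublished manuscript*

**Keywords:** eligibility traces, temporal-difference learning, computational complexity, inverse Ackermann function, lower bounds

## Summary

Tabular TD(λ) changes the value of every eligible state at every step, which is slow when the number $n$ of states is large. Two exact remedies are known. That of Katayama and Kobayashi performs $\Theta(\log n)$ operations per step and never divides. That of Wiering and Schmidhuber performs $O(1)$, but it divides, and its numerical cancellation grows exponentially until the table is swept.

We give an exact division-free algorithm that takes $O(\alpha(n))$ worst-case time per step and $O(n)$ space in the unit-cost model, where $\alpha$ is the inverse Ackermann function. For fixed $0<\lambda<1$, a variant with division takes constant worst-case time and has cancellation factor only $2^{O(\log^* n)}$.

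We also prove matching lower bounds, which allow subtraction, randomization and unlimited memory. An exact division-free program that takes λ as a parameter needs $\Omega(\alpha(n))$ time per step for all but countably many $\lambda\in(0,1)$. If division is allowed and the cancellation factor is at most $K$, the optimal time for fixed $0<\lambda<1$ is $\Theta(\alpha(n,3+\lceil\log_2K\rceil))$, where $\alpha(\cdot,\cdot)$ is a two-parameter inverse Ackermann function.

## 1. Introduction

### 1·1 Background

TD(λ) [Sutton 88] predicts discounted sums of rewards from a stream of observations. Its eligibility traces pass each prediction error back to the states seen earlier, which helps when rewards are delayed. The price is that one error may change all $n$ entries of the value table.

Katayama and Kobayashi [Katayama 99] proved that these changes can be postponed on a tree. Their algorithm reproduces TD(λ) exactly with $O(\log n)$ additions and multiplications per step. Wiering and Schmidhuber [Wiering 98] postponed the changes by means of one global sum. Their method needs $O(1)$ operations per value, but recovers the value by subtracting two nearly equal numbers and dividing by a very small one.

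This leaves two questions. Is the logarithm necessary when we do not divide? How much cancellation is necessary for constant time? In this paper we answer both for exact algorithms. The logarithm can be replaced by $\alpha(n)$. For fixed $0<\lambda<1$, constant time is possible with cancellation that is independent of the length of the run and grows extremely slowly with $n$, but it is impossible with bounded cancellation. To our knowledge, no lower bound on the arithmetic of TD(λ) updating that grows with $n$ was known.

### 1·2 Outline

**Chapter 2** defines the problem and reviews earlier methods. **Chapter 3** presents the algorithm, its complexities and the idea of the lower bounds. **Chapter 4** treats Sarsa(λ), and **Chapter 5** discusses the scope of the results. The theorems are stated in **Appendix A** and proved in **Appendix B**.

## 2. The Complexities of TD(λ)

### 2·1 Definitions

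**[1] TD(λ).** The states are $0,\dots,n-1$, where $n\ge3$. Let $y_0,y_1,\dots$ be the observed states and $r_1,r_2,\dots$ the rewards. We write $\eta>0$ for the step size, $\gamma$ for the discount factor, and $\lambda\in[0,1]$ for the whole decay factor of the trace (often written $\gamma\lambda$). Starting from a given $V_0$ and from $D_0=0$,

$$D_t(y)=\begin{cases}\rho\lambda D_{t-1}(y)+1,&\text{if }y=y_{t-1};\\ \lambda D_{t-1}(y),&\text{otherwise,}\end{cases}\tag{1}$$

$$\delta_t=r_t+\gamma V_{t-1}(y_t)-V_{t-1}(y_{t-1}),\tag{2}$$

$$V_t(y)=V_{t-1}(y)+\eta D_t(y)\delta_t.\tag{3}$$

Here $\rho=1$ gives accumulating traces and $\rho=0$ gives replacing traces [Singh 96].

**[2] Exact implementations.** An *exact implementation* is first given $y_0$. In step $t$ it receives $y_t$, *reports* the value $V_{t-1}(y_t)$ needed in (2), and then receives $r_t$. It obtains its real numbers from the rewards and from countably many constants by $+,-,\times,\div$, and it may branch on comparisons. Each arithmetic operation, comparison, index operation and memory access costs one unit.

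[Katayama 99] also charges $\log n$ for addressing a table of $n$ entries, and under that convention nothing is sublogarithmic. Our bounds concern the numbers of operations and memory accesses. These are counted in that paper too, and are $\Theta(\log n)$ there.

**[3] Cancellation factor.** For a fixed state sequence, (2) expresses $r_t$ as an affine function of $\delta_1,\dots,\delta_t$. Every computed number is therefore a function of the TD errors, through the operations that produced it. Let $\nabla$ be the gradient with respect to the TD errors, and $\|\cdot\|$ the $\ell_1$ norm.

A report is computed from constants and from a set $U$ of numbers left by earlier steps. Let $c_u$ be the partial derivative of this computation with respect to $u\in U$. The gradient of the report is then

$$f=\sum_{u\in U}c_u\nabla u.\tag{4}$$

An implementation has *cancellation factor at most $K$* if every report satisfies

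$$\sum_{u\in U}\|c_u\nabla u\|\le K\|f\|.\tag{5}$$

To interpret (5), suppose that the stored numbers are linear in the TD errors and that $|\delta_i|\le1$. The report has size at most $\|f\|$, while a relative error $\varepsilon$ in $u$ can move it by $\varepsilon\|c_u\nabla u\|$. Thus $\log K$ measures the digits lost in reading a value, and $K=1$ means that nothing cancels.

**[4] The inverse Ackermann function.** Write $F^{(i)}$ for the $i$-fold iterate of $F$. For integers $x\ge0$ and $B\ge3$ put

$$A_1(x)=2x,\qquad A_{k+1}(x)=A_k^{(x)}(1),$$

$$\alpha(n,B)=\min\{k\ge1:A_k(B)\ge n\},\qquad \alpha(n)=\alpha(n,3).$$

Thus $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos. The least $x$ with $A_3(x)\ge n$ is $\log^*n$.

### 2·2 Conventional approaches

**[1] Truncation.** One may cut the return off after a fixed number of steps [Cichosz 95], or discard small traces. These methods approximate (3), and we do not consider them further.

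**[2] Lazy updating on a tree.** [Katayama 99] places the states at the leaves of a balanced tree. Each node holds a pending decay and a pending increment, which are pushed down when a leaf below it is visited. The time is $\Theta(\log n)$, the space is $O(n)$, and the cancellation factor is 1.

**[3] Lazy updating with a global sum.** In our notation, Fast Q(λ) [Wiering 98] keeps $\Delta_t=\eta\sum_{i\le t}\lambda^{i-1}\delta_i$. A state left alone since time $\tau$ is owed a multiple of $(\Delta_t-\Delta_\tau)/\lambda^\tau$. For fixed $0<\lambda<1$ the cancellation factor can be of order $\lambda^{-\tau}$. The method therefore restarts from time to time and updates all states with live traces. Unless traces are discarded, a restart can cost $\Theta(n)$.

**[4] Range products.** A fixed sequence in a semigroup can be preprocessed in linear space so that the product over any interval costs $O(\alpha(n))$. This is optimal when the semigroup operation is the only one allowed [Yao 82], [Alon 87]. Related amortized bounds come from path compression [Tarjan 79].

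Our data structure adapts the block recursion of [Yao 82] and [Alon 87]. Their lower bounds do not apply here. As [Alon 87] points out, those bounds fail when inverses can be used, and an implementation of TD(λ) is free to subtract.

## 3. The Inverse-Ackermann-time Algorithm

### 3·1 Data structure

Let $x_1,\dots,x_N$ be elements of a monoid that arrive one at a time. A *layer* $L(k,a)$ of length $N$ supplies the products $x_{l+1}\cdots x_r$ for which

$$4a<r-l\le4A_k(a).\tag{6}$$

It cuts the sequence into blocks of length $b=2a$ and keeps three arrays:

- $X[t]=x_t$;
- $P[t]$, the product from the beginning of the block of $x_t$ up to $x_t$;
- $S[l]$, the product from $x_{l+1}$ to the end of its block.

In particular, $P[qb]$ is the product of the $q$-th block. Put $N'=\lfloor N/b\rfloor$. If $k\ge2$, then for each $j$ with $0\le j<a$ and $4A_k(j)<N'$ the layer has a *child* $C_j=L(k-1,A_k(j))$ of length $N'$. Every child receives the sequence of block products.

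The work caused by a finished block is spread over the next block, at one entry of $S$ and at most one child per arrival. Spreading suffix computations in this way is familiar from sliding-window aggregation [Tangwongsan 20]. The left inequality of (6) ensures that a query never needs unfinished work. Fig. 1 gives the procedures.

```
Append(t, x):                       (called for t = 1, 2, ..., N)
  write t = qb + i with 1 ≤ i ≤ b
  X[t] ← x
  P[t] ← x if i = 1, else P[t−1]·x
  if q ≥ 1:
    S[qb−i] ← X[qb] if i = 1, else X[qb−i+1]·S[qb−i+1]
    if the child C_{i−1} exists: C_{i−1}.Append(q, P[qb])

Long(l, r):                         (x_r has arrived and (6) holds)
  p ← ⌊l/b⌋ + 1,  q ← ⌊r/b⌋,  μ ← q − 1 − p
  if μ ≤ 4: M ← P[(p+1)b] ··· P[(q−1)b]     (identity if μ = 0)
  else:     look up j with 4A_k(j) < μ ≤ 4A_k(j+1)
            M ← C_j.Long(p, q−1)
  return S[l]·M·P[qb] if r = qb, else S[l]·M·P[qb]·P[r]
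```

**Fig. 1** The procedures of a layer. The index $j$ is read from a table indexed by $\mu$.

### 3·2 Lazy updating

As in [Katayama 99], a pending update is a pair $(d,s)$ of a decay and an increment. It acts on a record $(v,e)$ of a value and a trace by

$$(v,e)\mapsto(v+es,\;ed).$$

Two successive updates combine by the associative product

$$(d,s)(d',s')=(dd',\;s+ds'),$$

whose identity is $(1,0)$. Step $t$ contributes $g_t=(\lambda,\eta\delta_t)$. We write

$$G(l,r]=g_{l+1}\cdots g_r=\Big(\lambda^{r-l},\ \eta\sum_{i=l+1}^r\lambda^{i-l-1}\delta_i\Big).\tag{7}$$

We index the pending updates by time, whereas the tree indexes them by state. Each state $y$ keeps a record and the time $\tau(y)$ at which the record was last refreshed. In every step we refresh the observed state and one more state in cyclic order, so no record is more than $n$ steps old.

Time is cut into *epochs* of $n$ steps. Two layers, used alternately, hold the current epoch and the previous one.

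### 3·3 The algorithm

Choose an integer $B$ with $3\le B\le n$ and put $k=\alpha(n,B)$. A layer $L(k,B)$ of length $n$ then supplies every product of more than $4B$ factors within its epoch. Shorter products are obtained in one of two ways.

**Version I** takes $B=3$ and multiplies the at most 12 factors directly.

**Version II** requires $\lambda>0$. It cuts the range at block boundaries into at most three pieces. A piece that starts at the beginning of a block is an entry of $P$. Any other piece is obtained from $P[l]=(d_l,s_l)$ and $P[r]=(d_r,s_r)$ as

$$G(l,r]=\big(d_r/d_l,\ (s_r-s_l)/d_l\big).\tag{8}$$

This is the quotient of [Wiering 98], confined to one block.

```
[Initialization]
  build two layers L(k, B) of length n
  for each y: v(y) ← V_0(y), e(y) ← 0, τ(y) ← 0
  e(y_0) ← 1

[Value(y), after step t]
  (d, s) ← G(τ(y), t];  return v(y) + e(y)s

[Refresh(y), in step t]
  (d, s) ← G(τ(y), t]
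  v(y) ← v(y) + e(y)s;  e(y) ← e(y)d;  τ(y) ← t

[Step t]
  1. receive y_t; report V ← Value(y_t), as of step t−1
  2. receive r_t; δ ← r_t + γV − v(y_{t−1})
  3. append (λ, ηδ) to the layer of the epoch containing t
  4. Refresh(y_t);  e(y_t) ← ρe(y_t) + 1
  5. Refresh(t mod n)
```

**Fig. 2** The TD(λ) algorithm. A range that crosses an epoch boundary is cut there, and positions in a layer are counted from the start of its epoch. Times may be stored modulo $2n$.

### 3·4 The complexities of the proposed method

Theorem 1 shows that both versions are exact and use $O(n)$ space. For fixed $0<\lambda<1$ they compare with the earlier exact methods as follows.

| Method | Worst-case time per step | Divides | Cancellation factor |
|---|---|---|---|
| [Katayama 99] | $\Theta(\log n)$ | no | 1 |
| [Wiering 98], no restart | $O(1)$ | yes | order $\lambda^{-t}$ at time $t$ |
| [Wiering 98], exact restart every $M$ steps | $\Theta(n)$ | yes | order $\lambda^{-M}$ |
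| Version I | $O(\alpha(n))$ | no | 1 |
| Version II | $O(\alpha(n,B))$ | yes | at most $1+4B\lambda^{-2B}$ |
| Version II, $B=\max(3,\log^*n)$ | $O(1)$ | yes | $2^{O(\log^*n)}$ |

Theorem 2 shows that these times are optimal up to a constant factor under the corresponding bound on cancellation. It also shows that Version I is optimal among division-free algorithms, whatever their cancellation, provided that $\eta/\lambda$ cannot be built from their constants.

The idea is as follows. In the value of a state last seen $\ell$ steps ago, the weights of the TD errors grow by a factor $1/\lambda$ for each step into the past, until that visit is reached. Consider only the terms of (4) that were computed recently. Their sum follows this geometric progression at first. It cannot follow it far beyond the visit, since that would need division or large cancellation.

Hence the sum leaves the progression somewhere, and by linear algebra there are few places where it can do so. For a suitable random $\ell$ it leaves too early, and an older stored number must repair the difference. Repeating this argument on nested time scales forces one more stored number at each scale.

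Counting accesses separately on different time scales is the idea of the chronogram method [Fredman 89]. Lower bounds on arithmetic under a stability requirement go back to [Miller 75].

## 4. Application to Sarsa(λ)

### 4·1 Accumulating and replacing traces

Let $\mathcal A$ be the set of actions. Sarsa(λ) applies (1)–(3) to state-action pairs. We keep a record for each pair and one time $\tau(y)$ for each state. A refresh computes one range product and applies it to all records of the state, and line 4 raises only the trace of the chosen action.

A step, including the computation of all action values at the observed state, then takes $O(|\mathcal A|+\alpha(n))$ time without division. The bound in [Katayama 99] is $O(|\mathcal A|\log n)$. The space is $O(n|\mathcal A|)$.

### 4·2 The traces of Singh and Sutton

In the variant of [Singh 96], choosing an action erases the traces of the other actions at that state. A refresh therefore changes only one action value.

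Following [Katayama 99], we keep a tree of maxima over the actions of each state, and repair one path of it after each refresh. The observed state is refreshed once more before its action is selected. A step with greedy selection then takes $O(\log|\mathcal A|+\alpha(n))$ time, in place of $O(\log|\mathcal A|+\log n)$.

## 5. Discussion and Conclusion

### 5·1 Discussion

The correctness of Version I uses only associativity. It therefore also permits step sizes and decay factors that change with time, including a decay of zero that cuts all traces.

Our comparison is asymptotic, and we make no claim about measured running times. The cancellation factor describes the reading of a value, and says nothing about how the learning dynamics propagate errors.

The lower bounds concern exact implementations on arbitrary state sequences, and do not apply to approximations. The division-free bound holds on average over every run length $T\ge n$. The bound under limited cancellation is proved on average over the first $n$ steps, and hence for the worst-case step.

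### 5·2 Conclusion

The logarithmic operation count for exact tabular TD(λ) can be reduced to $O(\alpha(n))$ per step, still with linear space, no division and no cancellation. For fixed $0<\lambda<1$, any further asymptotic gain must be paid for in cancellation, and Version II attains the optimal trade-off.

## References

[Alon 87] Alon, N. and Schieber, B.: Optimal Preprocessing for Answering On-Line Product Queries, TR 71/87, Tel Aviv University (1987); arXiv:2406.06321.

[Cichosz 95] Cichosz, P.: Truncating Temporal Differences: On the Efficient Implementation of TD(λ) for Reinforcement Learning, *Journal of Artificial Intelligence Research* 2 (1995).

[Fredman 89] Fredman, M. L. and Saks, M. E.: The Cell Probe Complexity of Dynamic Data Structures, *Proc. 21st STOC*, pp. 345–354 (1989).

[Katayama 99] Katayama, S. and Kobayashi, S.: A Logarithmic-time Updating Algorithm for TD(λ) Learning, *Journal of JSAI* (1999), in Japanese; unofficial English translation.

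[Miller 75] Miller, W.: Computational Complexity and Numerical Stability, *SIAM Journal on Computing* 4, pp. 97–107 (1975).

[Singh 96] Singh, S. P. and Sutton, R. S.: Reinforcement Learning with Replacing Eligibility Traces, *Machine Learning* 22, pp. 123–158 (1996).

[Sutton 88] Sutton, R. S.: Learning to Predict by the Methods of Temporal Differences, *Machine Learning* 3, pp. 9–44 (1988).

[Tangwongsan 20] Tangwongsan, K., Hirzel, M. and Schneider, S.: In-Order Sliding-Window Aggregation in Worst-Case Constant Time, arXiv:2009.13768 (2020).

[Tarjan 79] Tarjan, R. E.: Applications of Path Compression on Balanced Trees, *Journal of the ACM* 26, pp. 690–715 (1979).

[Wiering 98] Wiering, M. and Schmidhuber, J.: Fast Online Q(λ), *Machine Learning* 33, pp. 105–115 (1998).

[Yao 82] Yao, A. C.: Space-Time Tradeoff for Answering Range Queries, *Proc. 14th STOC*, pp. 128–136 (1982).

# Appendix

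## A. Theorems

All statements refer to the model of Sec. 2·1 and hold for both kinds of traces.

**[Theorem 1]** The algorithm in Fig. 2 is an exact implementation, and after step $t$ the call Value$(y)$ returns $V_t(y)$ for every $y$. The space and the initialization time are $O(n)$.

(a) For $0\le\lambda\le1$, Version I takes $O(\alpha(n))$ worst-case time per step or call of Value. It never divides, and its cancellation factor is 1.

(b) For $0<\lambda\le1$ and $3\le B\le n$, Version II takes $O(\alpha(n,B))$ worst-case time per step or call of Value. Its cancellation factor is at most $1+4B\lambda^{-2B}$.

The implied constants are absolute.

**[Theorem 2]** Let $0<\lambda<1$, and let $n,B\ge3$ and $T\ge n$ be integers. There is a distribution of inputs, depending only on $n,B,T$, on which an exact implementation performs in expectation at least

$$\frac{\alpha(n,B)-13}{768}\,T$$

arithmetic operations in steps $1,\dots,T$, in each of the following cases.

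(a) $B=3$, the implementation never divides, and its constants lie in a countable subring $R$ of $\mathbb R$ that contains $1,\eta,\gamma,\lambda$ and the initial values, but not $\eta/\lambda$.

(b) $T=n$, the cancellation factor is at most $K$, and $\lambda^{-B}>K/(1-\lambda)$.

The implementation may use random bits, unlimited memory and free initialization.

Some condition on the constants is needed in (a), because a program that is given $1/\lambda$ can run the method of [Wiering 98] without dividing. The stated condition is mild. For a program that takes λ as a parameter, let $F$ be the countable field generated by its built-in constants, $\eta$, $\gamma$ and the initial values. Then $R=F[\lambda]$ qualifies whenever λ is transcendental over $F$, which excludes only countably many λ. The condition also holds for $\eta=0.1$ and $\lambda=0.9$ if $\gamma$, the initial values and all constants are terminating decimals, since $1/9\notin\mathbb Z[1/10]$.

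**[Corollary 1]** Fix $0<\lambda<1$. For $n\ge3$ and $K\ge1$, the least worst-case time per step of an exact implementation with cancellation factor at most $K$ is

$$\Theta\big(\alpha(n,\,3+\lceil\log_2K\rceil)\big).$$

The implied constants depend only on λ.

The proofs proceed in the following order:

1. Lemma 1 on the functions $A_k$;
2. Lemmas 2 and 3 on layers and records;
3. Lemmas 4 and 5 on the hard distribution;
4. Lemmas 6 and 7 on the cost of one report;
5. the theorems and the corollary.

## B. Lemmas and Their Proofs

**[Lemma 1]** For $k\ge1$ and $i\ge0$:

(i) $A_k$ is increasing, and $A_k(x)\ge2x$;

(ii) $A_{k+i}(x)\ge A_k(2^i(x-2)+2)\ge A_k(x)$ for $x\ge2$;

(iii) $A_k^{(i)}(x)\le A_{k+1}(x+i)$.

≪Proof≫ (i) The claim is clear for $k=1$. If it holds for $k$, then $A_{k+1}(x+1)=A_k(A_{k+1}(x))\ge2A_{k+1}(x)$. Since $A_{k+1}(0)=1$, the function $A_{k+1}$ is increasing and $A_{k+1}(x)\ge2^x\ge2x$.

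(ii) By (i), $A_{k+1}(x)=A_k(A_{k+1}(x-1))\ge A_k(2(x-2)+2)$. Apply this $i$ times.

(iii) By (i), $A_k^{(i)}(x)\le A_k^{(i)}(A_{k+1}(x))=A_{k+1}(x+i)$. □

### B·1 Lemmas for the algorithm

**[Lemma 2]** In a layer $L(k,a)$ of length $N$, Long$(l,r)$ returns $x_{l+1}\cdots x_r$ whenever $x_r$ has been appended and (6) holds, whatever the initial contents of $X,P,S$. Append and Long take $O(k)$ time. The layer and its descendants occupy $O(N)$ space, with an absolute constant.

≪Proof≫ By Fig. 1, $X[t]$ and $P[t]$ are correct once $x_t$ has been appended. While block $q+1$ arrives, the entries $S[qb-1],\dots,S[qb-b]$ are computed in this order, and every child receives the product of block $q$. Hence, once $x_{qb}$ has been appended, $S[l]$ is correct for all $l<(q-1)b$, and every child has received the first $q-1$ block products.

We prove the correctness of Long by induction on $k$. Since $r-l>2b$, we have $q\ge p+1$. Thus $\mu\ge0$ and $l<pb\le(q-1)b$, so $S[l]$ is correct. The range $(l,r]$ is the concatenation of

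$$(l,pb],\qquad(pb,(q-1)b],\qquad((q-1)b,qb],\qquad(qb,r].$$

It remains to check that $M$ is the product over the second of these. This is clear if $\mu\le4$. If $k=1$, that is the only case, because $\mu\le(r-l)/b\le8a/(2a)=4$.

Suppose that $k\ge2$ and $\mu>4$. Then $4A_k(0)<\mu\le4A_k(a)$, so the required $j$ exists and $j<a$. The child $C_j$ exists because $4A_k(j)<\mu\le N'$. Since $A_k(j+1)=A_{k-1}(A_k(j))$, the call $C_j.\mathrm{Long}(p,q-1)$ satisfies (6) for that child. It is correct by induction.

Each procedure performs $O(1)$ operations and at most one recursive call, which lowers $k$ by one. This gives the time bound.

A layer itself, with its lookup table and its pointers to children, takes $O(N)$ space. Its children have total length at most $aN/(2a)=N/2$. The layer and all its descendants therefore have total length at most $2N$. □

**[Lemma 3]** At the end of step $t\ge0$ of Fig. 2, every state $y$ satisfies the following, where $\tau=\tau(y)$:

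$$t-\tau<n,\qquad y\notin\{y_{\tau+1},\dots,y_t\},\qquad(v(y),e(y))=(V_\tau(y),D_{\tau+1}(y)).\tag{B.1}$$

The appended pairs are $g_1,\dots,g_t$, and Value$(y)$ returns $V_t(y)$.

≪Proof≫ A range of at most $n$ factors that ends at the latest appended pair lies within the current and the previous epoch. Each of its at most two parts has length at most $n\le A_k(B)$. Its product is therefore obtained correctly, by Lemma 2, by direct multiplication, or by (8). Lemma 2 also shows that a layer can be reused without being cleared.

By (3), $g_i$ maps $(V_{i-1}(y),D_i(y))$ to $(V_i(y),\lambda D_i(y))$. By (1), the second component equals $D_{i+1}(y)$ if $y\ne y_i$. If $y=y_i$, the map $e\mapsto\rho e+1$ turns it into $D_{i+1}(y)$. In particular, (B.1) implies the assertion on Value.

We now use induction on $t$. The initialization gives (B.1) for $t=0$. Assume the lemma for $t-1$. Then $\tau(y_{t-1})=t-1$, so line 2 computes $\delta_t$ and line 3 appends $g_t$. By the preceding paragraph, lines 4 and 5 leave correct records with $\tau=t$. The other records are unchanged, and none of them belongs to $y_t$.

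Finally, $t-\tau<n$ is trivial for $t<n$. For $t\ge n$ it holds because line 5 reaches every state in any $n$ consecutive steps. □

### B·2 Lemmas for the lower bound

Theorem 2 is trivial if $\alpha(n,B)\le13$. Otherwise put

$$m=\Big\lfloor\frac{\alpha(n,B)-11}{3}\Big\rfloor\ge1,\qquad H_0=B+64(m+1),$$

$$\Phi_0(H)=2H,\qquad\Phi_{j+1}(H)=\Phi_j^{(H^H)}(H),\qquad W=\Phi_{m+1}(H_0).$$

Note that $\Phi_j(H)\ge2H$.

**[Lemma 4]** $2W<n$.

≪Proof≫ We first show that $\Phi_j(H)\le A_{2j+1}(H)$ for $H\ge64$. This is clear for $j=0$. For such $H$,

$$A_3(H-1)=2^{2^{A_3(H-3)}}\ge2^{2^H}\ge H+H^H.$$

If the claim holds for $j$, and $k=2j+1$, then Lemma 1 gives

$$\Phi_{j+1}(H)\le A_k^{(H^H)}(H)\le A_{k+1}(H+H^H)\le A_{k+1}(A_{k+2}(H-1))=A_{k+2}(H).$$

This proves the claim. It follows that $2W\le2A_{2m+3}(H_0)\le A_{2m+3}(H_0+1)$.

Next, $2^{m+7}(B-2)+2\ge B+2^{m+7}-1\ge H_0+1$. By Lemma 1(ii), $2W\le A_{3m+10}(B)$. This is less than $n$, because $3m+10<\alpha(n,B)$. □

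**The random delay.** Call the integer interval $[H,\Phi_j(H))$ a *window of rank $j$*. For $j\ge1$ it is the disjoint union of $H^H$ consecutive windows of rank $j-1$.

Start with $I_0=[H_0,W)$, of rank $m+1$. For $j=0,\dots,m$, choose $I_{j+1}$ uniformly among these subwindows of $I_j$, and let $H_{j+1}$ be its left end. Finally choose $\ell$ uniformly from $H_{m+1},\dots,H_{m+1}+7$. Then $\ell$ is uniform modulo 8. Since $I_{m+1}=[H_{m+1},2H_{m+1})$ and $H_{m+1}\ge B+7$,

$$[\ell,\ell+B-1]\subseteq I_{m+1}\subseteq\dots\subseteq I_0.\tag{B.2}$$

**The input.** The multiples of 8 in $(T/2,T]$ are called *probes*. At a time $t$ that is not a probe, let $y_t=t\bmod n$. At a probe $t$, draw a new independent delay $\ell$, call $\sigma=t-1-\ell$ the *target*, and let $y_t=\sigma\bmod n$. By Lemma 4, $t-1\ge W$, so $\sigma\ge1$. The rewards are uniform on $[0,1]$, independent of each other and of the delays.

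In case (b), let $R$ be the countable field generated by the constants, the parameters and the initial values. In both cases the rewards are almost surely algebraically independent over the fraction field of $R$, and we assume this from now on.

Every computed number is a rational function of the rewards over that field. A report equals $V_{t-1}(y_t)$ at an algebraically independent point, so the two are equal as functions. Hence $f=\nabla V_{t-1}(y_t)$ in (4). All derivatives are evaluated at the actual input.

**Cells and ages.** A *cell* is a reward, or the result of an arithmetic operation performed in one of the steps $1,\dots,T$. Numbers computed in the initialization are constants.

Seen from step $t$, a cell created in step $t-1-z$ has *age* $z$, and so does $\delta_{t-1-z}$. We index gradients by the ages $z=0,\dots,t-2$. At a probe these include all of $[0,W)$. A cell cannot depend on later rewards, so

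$$\text{the gradient of a cell of age }z\text{ vanishes at all ages below }z.\tag{B.3}$$

Let $\omega$ be the vector with $\omega(z)=\lambda^{-z}$. The *lead* of a nonzero vector is the least age at which it is nonzero. Let $Z(H)$ be the set of leads of all nonzero real linear combinations of $\omega$ and the gradients of at most $m$ cells of age below $H$. This set is determined before $y_t$ is drawn.

We use three properties.

- A time $t$ is *calm* if, for every $H\ge1$, at most $64(m+1)H$ cells have age below $H$.
- A probe is *clean* if its target is neither a multiple of 8 nor the target of an earlier probe.
- A probe is *lucky* if $I_{j+1}\cap Z(H_j)=\emptyset$ for $j=0,\dots,m$.

**[Lemma 5]** If the expected number of arithmetic operations is at most $mT$, then the expected number of probes that are both clean and lucky is at least $T/128$.

≪Proof≫ (1) *Calm times.* Take the latest time $t\le T$ that is not calm, and an $H$ that witnesses this. Charge the $H$ times in $(t-H,t]$ to the more than $64(m+1)H$ cells created in steps $t-H,\dots,t-1$. Repeat among the times at most $t-H$.

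No cell is charged twice. So the number of times that are not calm is at most the number of cells divided by $64(m+1)$. The expected number of cells is at most $(m+1)T$. Hence at most $T/64$ times fail to be calm, in expectation.

(2) *Clean probes.* The target $\sigma$ is a multiple of 8 with probability $1/8$. Given $\sigma$, an earlier probe $t'$ has the same target only if its delay is $t'-1-\sigma$. As $t'$ varies, these values are distinct and congruent modulo 8. All delays have the same distribution, so their probabilities sum to at most $1/8$. A probe therefore fails to be clean with probability at most $1/4$.

(3) *Lucky probes.* Condition on the history before a calm probe, and let $H\ge H_0$. At most $H^2$ cells have age below $H$, so there are at most $(H^2+1)^m$ sets of at most $m$ such cells. Vectors with distinct leads are linearly independent, so each set contributes at most $m+1$ leads. Since $H\ge64(m+1)$,

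$$4(m+1)\,|Z(H)|\le4(m+1)^2(H^2+1)^m\le H^{3m+2}\le H^H.$$

Given $I_j$, the window $I_{j+1}$ is uniform among $H_j^{H_j}$ disjoint windows. It thus meets $Z(H_j)$ with probability at most $1/(4(m+1))$. Summing over $j$, a calm probe fails to be lucky with probability at most $1/4$.

Since $T>2W\ge80$, there are at least $T/16-1\ge T/20$ probes. By (1)–(3), the required expectation is at least $T/40-T/64\ge T/128$. □

**[Lemma 6]** At a clean probe with delay $\ell$, there is a multiple $h$ of $\omega$ such that

(i) $f(z)=h(z)$ for all $z<\ell$;

(ii) every sum $w$ of a subset of the terms of (4) differs from $h$ at some age at most $\ell+B-1$.

≪Proof≫ Put $y=y_t$. The target $\sigma$ is not a probe, so $y_\sigma=y$. Each time strictly between $\sigma$ and $t$ differs from $\sigma$ by a nonzero amount less than $W<n$ in absolute value. The same is true of the target of each probe among those times. Thus $y$ is not observed strictly between $\sigma$ and $t$.

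Put $\kappa=D_{\sigma+1}(y)=1+\rho\lambda D_\sigma(y)$. By (1) and (3), the coefficient of $\delta_i$ in $V_{t-1}(y)$ is $\eta\kappa\lambda^{i-\sigma-1}$ for $\sigma<i<t$. This proves (i) with

$$h(z)=\eta\kappa\lambda^{\ell-1-z}.$$

We prove (ii) in the two cases of Theorem 2.

*Case (a).* The rewards are affine functions of the TD errors with coefficients in $R$, and the implementation does not divide. Hence every $c_u$ and every entry of every $\nabla u$ lies in the ring $R[r_1,\dots,r_T]$, and so does $w(\ell)$.

On the other hand, $h(\ell)=\eta/\lambda+\eta\rho D_\sigma(y)$ lies in the fraction field of $R$ but not in $R$. By algebraic independence, it does not lie in $R[r_1,\dots,r_T]$. Therefore $w(\ell)\ne h(\ell)$.

*Case (b).* Since $T=n$, all times before $t$ and all targets lie in $[0,n)$. Thus $\sigma$ is the only time before $t$ at which $y$ was observed. It follows that $\kappa=1$ and $\|f\|\le\eta/(1-\lambda)$. By (5),

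$$|w(\ell+B-1)|\le\frac{K\eta}{1-\lambda}<\eta\lambda^{-B}=h(\ell+B-1).\qquad□$$

**[Lemma 7]** At a clean and lucky probe, the report uses more than $m$ cells from earlier steps.

≪Proof≫ Suppose that $|U|\le m$. Fix $j\in\{0,\dots,m\}$, and let $w$ be the sum of the terms of (4) whose cells have age below $H_j$.

By Lemma 6(ii), the vector $w-h$ is nonzero and has a lead $z\le\ell+B-1$. By definition $z\in Z(H_j)$. The probe is lucky, so $z\notin I_{j+1}$. By (B.2), $z$ does not lie to the right of $I_{j+1}$. Hence

$$z<H_{j+1}\le\ell.$$

Lemma 6(i) now gives $f(z)=h(z)\ne w(z)$. So some cell of $U$ of age at least $H_j$ has a gradient that is nonzero at $z$. By (B.3), its age is at most $z$.

Thus $U$ contains a cell whose age lies in $[H_j,H_{j+1})$. These $m+1$ intervals are disjoint, which contradicts $|U|\le m$. □

### B·3 The proofs of the theorems

**≪Proof of Theorem 1≫** Exactness and the assertion on Value are given by Lemma 3.

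A step performs one append and computes three range products, each with at most two parts. A long part costs $O(k)$ by Lemma 2, and a short part costs $O(1)$ in either version. Since $k=\alpha(n,B)$, the time bounds follow. The space is $O(n)$ by Lemma 2.

The initialization needs the values $A_i(j)<n$ for $2\le i\le k$. By Lemma 1, $k=O(\log n)$, and there are $O(\log n)$ such values for each $i$. Each is obtained in constant time from $A_i(j+1)=A_{i-1}(A_i(j))$, with values capped at $n$. The lookup tables are then filled in time proportional to their size. The total is $O(n)$.

It remains to bound the cancellation factor. Decays and traces have zero gradient and are nonnegative. By (3), (7) and Lemma 3, the stored values and the stored increments have entrywise nonnegative gradients, and so does the report. If (8) is not used, these stored numbers enter the report with nonnegative coefficients. Then (5) holds with $K=1$, which proves (a).

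In Version II, only the leftmost piece of the range can need (8), because every other short piece starts at the beginning of a block. So (4) has at most one negative term, namely $-e\nabla s_l/d_l$ with $e=e(y_t)$. In that case

$$\sum_{u\in U}\|c_u\nabla u\|\le\|f\|+2e\|\nabla s_l\|/d_l.$$

A block has length $2B$, so $\|\nabla s_l\|\le2B\eta$ and $d_l\ge\lambda^{2B}$. The entry of $f$ belonging to $\delta_{\tau(y_t)+1}$ is $\eta e$, so $\eta e\le\|f\|$. The right-hand side is therefore at most $(1+4B\lambda^{-2B})\|f\|$, which proves (b). □

**≪Proof of Theorem 2≫** Use the distribution of Sec. B·2. We show that the expected number of operations is at least $mT/256$. This is immediate if it exceeds $mT$.

Otherwise, by Lemmas 5 and 7, the expected number of reports that use more than $m$ earlier cells is at least $T/128$. An arithmetic operation has at most two operands, so each such report costs at least $m/2$ operations in its own step. This gives $mT/256$.

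The theorem follows because $m\ge(\alpha(n,B)-13)/3$. □

**≪Proof of Corollary 1≫** If $3\le B\le B'\le CB$, then Lemma 1 and the inequality $B-2\ge B/3$ give

$$\alpha(n,B')\le\alpha(n,B)\le\alpha(n,B')+\lceil\log_2(3C)\rceil.$$

Thus changing $B$ by a bounded factor changes $\alpha(n,B)\ge1$ by a bounded amount. Put $B_K=3+\lceil\log_2K\rceil$.

The least $B$ admitted by Theorem 2(b) is $\Theta(B_K)$, with constants depending only on λ. Every step also takes at least one unit of time. Together these give the lower bound.

For the upper bound, suppose first that $1+12\lambda^{-6}>K$. Then $B_K$ is bounded in terms of λ, and Version I suffices. Otherwise let $B\ge3$ be the largest integer with $1+4B\lambda^{-2B}\le K$. Then $B=\Theta(B_K)$, and Version II with parameter $\min(B,n)$ has the required time and cancellation factor. □
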